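# Sharp Minimax Rates for Sliced Orlicz-Wasserstein in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Nguyen found the minimax rates for the sliced Orlicz-Wasserstein (SOW) distance on a compact set $K\subset\mathbb R^d$ up to a factor $\sqrt d$. We remove this gap. For every Orlicz function, compact set, dimension and sample size, we determine the minimax risks of estimating a distribution and of estimating the distance, up to constants depending only on the slicing exponent $p$. The rate contains a new term, governed by the Gaussian widths of finite subsets of $K$. For $\phi(t)=e^{t^2}-1$ on the unit ball it equals $(d+\log n)^{-1/2}$, so exponentially many observations are needed to improve substantially on a single one. We also obtain the rate for the powered functional, for every Orlicz function when $p<2$ and under either of two classical growth conditions when $p\ge2$, and we show that the threshold $p=2$ is exact. Finally, we give minimax rates under arbitrary tail bounds and a necessary and sufficient condition for empirical convergence in mean, which settles a question of Tran and Nguyen.

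## 1 Introduction

The sliced Wasserstein (SW) distance [6] compares two probability measures through their one-dimensional projections. It is cheap to compute, and its empirical convergence exponent does not deteriorate with the dimension [5], unlike that of the Wasserstein distance [10]. The Orlicz-Wasserstein distance [7, 8] replaces the power cost by an Orlicz function $\phi$, and can therefore react strongly to a small mass moved far away. Tran and Nguyen [1] combined the two constructions into the sliced Orlicz-Wasserstein (SOW) distance.

Their main statistical result [1, Theorem 4] concerns measures on a compact set $K\subset\mathbb R^d$ of diameter $D$. With $\omega_\phi(u)=1/\phi^{-1}(1/u)$, its proof gives
$$
d^{-1/2}D\,\omega_\phi(n^{-1/2})\ \lesssim_p\ \text{minimax risk}\ \lesssim_p\ D\,\omega_\phi(n^{-1/2}). \tag{1}
$$
For the $p$-th power of the distance, the two bounds differ by $d^{p/2}$. The gap matters because slicing itself shrinks the distance between two Dirac masses by a factor of order $\sqrt d$. Thus (1) does not say whether SOW can be estimated on its own scale in high dimension.

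More is known for power costs. Nietert et al. [4] track the dimension for log-concave measures and under contamination. Manole et al. [3] and, more recently, Tran [2] obtain minimax rates for $\mathrm{SW}_p$ and $\mathrm{SW}_p^p$ under projected moment conditions. For the fixed function $\phi(t)=t^p$, their upper bounds already yield the factor $d^{-1/2}$ on bounded sets. These results do not cover general $\phi$, for which neither side of (1) turns out to be the answer.

In this work, we show that the minimax risk is of order
$$
\frac1{\sqrt d}\Big[D\,\omega_\phi(n^{-1/2})+\sup_{k\ge1}w_k\,\omega_\phi\big(2^{-k}/n\big)\Big], \tag{2}
$$
where $w_k$ is the largest Gaussian width of a subset of $K$ with at most $2^k$ points. The first term is the cost of misjudging two large masses by $n^{-1/2}$. The second is the cost of missing a mass $1/n$ that is spread over many points. The paper makes three contributions.

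1. We prove (2) for distribution estimation and for two-sample estimation of the distance, with constants independent of $d$, $K$ and $\phi$. The main tool is a dimension-free bound on the gaps between tail quantiles of a random projection of an arbitrary measure.

2. We prove the corresponding formula for the powered functional. It holds uniformly over all Orlicz functions if and only if $p<2$. For $p\ge2$ it holds under a $\Delta_2$ or $\Delta^2$ condition, and in general up to a dimension-free factor $\log^{p/2}(en)$.

3. We extend the one-sample form of (1) to arbitrary tail classes and characterize the measures whose expected empirical loss vanishes. The necessary condition of [1, Appendix H], whose sufficiency was left open there, is sufficient for $p=1$ and can fail to be sufficient for every $p>1$.

**Organization.** Section 2 recalls the definitions. Section 3 states the results, Section 4 evaluates the rates in examples, and Section 5 concludes. The proofs are in the appendices, the last of which gives a roadmap.

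**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the uniform law on $\mathbb S^{d-1}$, and $G$ for a standard Gaussian vector in $\mathbb R^d$, independent of the data. For $g\in\mathbb R^d$, $\Pi^g_\#\mu$ is the image of $\mu$ under $x\mapsto\langle g,x\rangle$. The measures $\widehat\mu_n,\widehat\nu_m$ are the empirical measures of independent i.i.d. samples from $\mu,\nu$, and we always take $n\le m$. Constants in $\lesssim$ and $\asymp$ depend only on the subscripts shown. Monotonicity is meant in the weak sense.

## 2 Background

**Orlicz functions.** An Orlicz function is a convex, strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. On a probability space, its Luxemburg norm is $\|f\|_\phi=\inf\{\lambda>0:\int\phi(|f|/\lambda)\le1\}$. The indicator of a set of measure $u$ has norm $\omega_\phi(u)$. We say that $\phi$ is *$A$-regular* if one of the following two inequalities holds for all $t\ge\phi^{-1}(1)$:
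$$
(\Delta_2)\quad\phi(2t)\le A\phi(t),\qquad\qquad(\Delta^2)\quad\phi(t)^2\le\phi(At).
$$
Powers and polynomials satisfy the first, and the functions $e^{t^\alpha}-1$ satisfy the second. Both functions used in the experiments of [1] are regular.

**SOW distance.** Let $\mathcal P_\phi(\mathbb R^d)$ consist of the laws under which $\|x\|$ has finite Luxemburg norm. The distance $\mathrm W_\phi$ is the infimum, over couplings, of the Luxemburg norm of $\|x-y\|$. On the line it is the Luxemburg norm on $(0,1)$ of the difference of the quantile functions. For $p\in[1,\infty)$,
$$
\mathrm{SOW}_{\phi,p}^p(\mu,\nu)=\int\mathrm W_\phi^p(\Pi^\theta_\#\mu,\Pi^\theta_\#\nu)\,d\sigma(\theta)
$$
defines a metric that is dominated by $\mathrm W_\phi$ [1, Section 3]. We abbreviate it to $\mathrm{SOW}$. By homogeneity,
$$
\mathrm{SOW}^p(\mu,\nu)=\frac{\mathbb E\,\mathrm W_\phi^p(\Pi^G_\#\mu,\Pi^G_\#\nu)}{\mathbb E\|G\|^p},\qquad \mathbb E\|G\|^p\asymp_pd^{p/2}. \tag{3}
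$$

**Concave regularization.** For an increasing $h:(0,1]\to[0,\infty)$, put $h^\sharp(u)=u\sup_{u\le v\le1}h(v)/v$. This is within a factor two of the least concave majorant of $h$, extended by $h(0)=0$; compare [1, Appendix E].

## 3 Minimax Rates for SOW

### 3.1 Definition

Fix a compact set $K$ of diameter $D>0$. The problems below are invariant under translation, so we assume that $K$ contains $0$ and a point $x_*$ of norm $D$.

**Definition 1.** For integers $k\ge1$ and for $u\in(0,1]$, let
$$
w_k=\sup_{S\subset K,\ 1\le|S|\le2^k}\mathbb E\max_{x\in S}\langle G,x\rangle,\qquad
\Lambda(u)=\sup_{k\ge1}w_k\,\omega_\phi(2^{-k}u),\qquad
\rho(u)=D\,\omega_\phi(u)+\Lambda(u^2).
$$

The expression (2) is $d^{-1/2}\rho(n^{-1/2})$.

### 3.2 Quantile Properties

For $\mu\in\mathcal P(K)$ and $s>0$, define the random tail function and positive tail quantile
$$
T(t)=\mu\{x:\langle G,x\rangle>t\},\qquad q(s)=\inf\{t\ge0:T(t)\le s\}.
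$$

**Proposition 1.** Let $r\in[1,2)$. There is a random variable $\Gamma=\Gamma(G)\ge1$, with $\mathbb E\Gamma^\kappa\lesssim_{r,\kappa}1$ for every $\kappa\ge1$, such that almost surely
$$
q(2^{-k}s)^r\le q(s)^r+(\Gamma w_k)^r\qquad\text{for all }s>0\text{ and }k\ge1 .
$$

The projected support can have length of order $D\sqrt d$. Nevertheless, halving the tail mass moves the quantile by at most $\Gamma D$, simultaneously at all levels. No regularity of $\mu$ is needed. The proof is in Appendix B.

### 3.3 Statistical Properties

We first bound the error of the empirical measure.

**Theorem 1.** For every $\mu\in\mathcal P(K)$,
$$
\big[\mathbb E\,\mathrm{SOW}^p(\widehat\mu_n,\mu)\big]^{1/p}\lesssim_pd^{-1/2}\rho(n^{-1/2}).
$$

The proof is in Appendix C. Since $\rho$ is increasing, the triangle inequality gives the two-sample version.

**Corollary 1.** For all $\mu,\nu\in\mathcal P(K)$,
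$$
\mathbb E\big|\mathrm{SOW}(\widehat\mu_n,\widehat\nu_m)-\mathrm{SOW}(\mu,\nu)\big|\lesssim_pd^{-1/2}\rho(n^{-1/2}).
$$

The powered functional needs a separate perturbation argument, given in Appendix D.

**Theorem 2.** For all $\mu,\nu\in\mathcal P(K)$,
$$
\mathbb E\big|\mathrm{SOW}^p(\widehat\mu_n,\widehat\nu_m)-\mathrm{SOW}^p(\mu,\nu)\big|\lesssim_p
\begin{cases}d^{-p/2}(\rho^p)^\sharp(n^{-1/2}),&1\le p<2,\\[2pt] d^{-p/2}(\Lambda^p)^\sharp(n^{-1/2}),&p\ge2.\end{cases}
$$

### 3.4 Minimax Optimality

Taking infima over all estimators, define
$$
\mathcal R_n=\inf_{\widetilde\mu_n}\sup_{\mu\in\mathcal P(K)}\big[\mathbb E\,\mathrm{SOW}^p(\widetilde\mu_n,\mu)\big]^{1/p},\qquad
\mathcal R^{(j)}_{n,m}=\inf_{\widehat\vartheta}\sup_{\mu,\nu\in\mathcal P(K)}\mathbb E\big|\widehat\vartheta-\mathrm{SOW}^j(\mu,\nu)\big|,
$$
where $j\in\{1,p\}$. These are the three risks of [1, Theorem 4].

**Theorem 3 (Minimax optimality).** For every Orlicz function $\phi$, every $d$ and $K$, and all $1\le n\le m$,
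$$
\mathcal R_n\asymp_p\mathcal R^{(1)}_{n,m}\asymp_pd^{-1/2}\rho(n^{-1/2}).
$$
Moreover,
$$
1\ \lesssim_p\ \frac{\mathcal R^{(p)}_{n,m}}{d^{-p/2}(\rho^p)^\sharp(n^{-1/2})}\ \le\
\begin{cases}C_p&\text{if }p<2,\\ C_{p,A}&\text{if }\phi\text{ is }A\text{-regular},\\ C_p\log^{p/2}(en)&\text{in all cases}.\end{cases} \tag{4}
$$
The plug-in estimators attain all the upper bounds.

The distinction between $p<2$ and $p\ge2$ cannot be removed.

**Proposition 2.** For every $p\ge2$, the ratio in (4) is unbounded as $\phi$, $d$ and $n=m$ vary, even when $K$ is a Euclidean ball.

Both results are proved in Appendix E.

### 3.5 Beyond Compact Support

Let $R\ge0$ be a random variable with $\|R\|_\phi<\infty$. Let $\mathcal M_R$ be the class of laws on $\mathbb R^d$ with $\mu(\|x\|>t)\le\mathbb P(R>t)$ for all $t\ge0$. With $g_n(s)=\min\{s,\sqrt{s/n}\}$, define
$$
\mathcal T_n(R)=\inf\Big\{\lambda>0:\int_0^\infty g_n\big(\mathbb P(R>\lambda t)\big)\,d\phi(t)\le1\Big\}.
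$$

**Theorem 4.** For all $\phi$, $R$, $d$ and $n$,
$$
d^{-1/2}\mathcal T_n(R)\lesssim\inf_{\widetilde\mu_n}\sup_{\mu\in\mathcal M_R}\big[\mathbb E\,\mathrm{SOW}^p(\widetilde\mu_n,\mu)\big]^{1/p}\lesssim_p\mathcal T_n(R).
$$

For constant $R$ we have $\mathcal T_n(R)=R\,\omega_\phi(n^{-1/2})$, which recovers (1) on a ball. The upper bound is attained by a truncated empirical measure.

We now turn to the untruncated empirical measure. Let $\mathcal P_\phi^{\rm all}$ be the set of laws with $\int\phi(\|x\|/\lambda)\,d\mu<\infty$ for all $\lambda>0$, and let $\mathcal P_p$ be the set of laws with finite $p$-th moment. Tran and Nguyen [1, Appendix H] proved that $\mathbb E\,\mathrm{SOW}^p(\widehat\mu_n,\mu)\to0$ forces $\mu\in\mathcal P_\phi^{\rm all}\cap\mathcal P_p$, and asked about the converse.

**Theorem 5.** Let $X_1,X_2,\dots$ be i.i.d. with law $\mu\in\mathcal P_\phi(\mathbb R^d)$. Then $\mathbb E\,\mathrm{SOW}^p(\widehat\mu_n,\mu)\to0$ if and only if
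$$
\mu\in\mathcal P_\phi^{\rm all}\qquad\text{and}\qquad\omega_\phi(1/n)^p\ \mathbb E\max_{i\le n}\|X_i\|^p\to0. \tag{5}
$$
For $p=1$, the first condition implies the second. For every $p>1$, there are $\phi$ and $\mu\in\mathcal P_\phi^{\rm all}\cap\mathcal P_p$ for which the second fails.

The proofs are in Appendix F.

## 4 Examples

A segment of length $2$ has $w_k\asymp1$. The unit $\ell_1$ ball has $w_k\asymp\sqrt{k\wedge\log(2d)}$, and the unit Euclidean ball has $w_k\asymp\sqrt{k\wedge d}$. The upper bounds follow from (G1) below and $\mathbb E\|G\|\le\sqrt d$. The lower bounds follow from (G2), applied to subsets of the $2d$ vertices and of a $1/2$-separated set of size $2^d$, respectively.

Put $\ell=\log(en)$. For $\phi(t)=e^{t^\alpha}-1$ we have $\omega_\phi(2^{-k}/n)\asymp(k+\ell)^{-1/\alpha}$. Maximizing over $k$ in (2) gives the following rates, with constants depending only on $p$.

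| $\phi(t)$ | $K$ | Order of $\mathcal R_n$ and $\mathcal R^{(1)}_{n,m}$ |
|---|---|---|
| $t^\alpha$, $\alpha\ge1$ | Euclidean ball | $d^{-1/2}\big(n^{-1/(2\alpha)}+\sqrt{\alpha\wedge d}\ n^{-1/\alpha}\big)$ |
| $e^{t^\alpha}-1$, $1\le\alpha\le2$ | Euclidean ball | $\ell^{-1/\alpha}\sqrt{1\wedge(\ell/d)}$ |
| $e^{t^\alpha}-1$, $\alpha\ge2$ | Euclidean ball | $(d+\ell)^{-1/\alpha}$ |
| $e^{t^2}-1$ | $\ell_1$ ball | $d^{-1/2}\sqrt{\log(2d)/\log(2dn)}$ |
| $e^{t^2}-1$ | segment | $(d\ell)^{-1/2}$ |

The three sets have the same diameter, so the rate cannot be expressed through $D$, $d$, $n$ and $\phi$ alone. In the third row, reducing the risk to a small fraction $\varepsilon$ of its value at $n=1$ requires $\log n\gtrsim d\varepsilon^{-\alpha}$, with a constant depending on $p$ and $\alpha$. On its own scale, SOW with such a cost therefore suffers from a curse of dimensionality. This includes the function $(e^{t^2}-1)/(e-1)$ used in [1].

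## 5 Conclusion

We determined the joint dependence of the SOW minimax risks on the sample size, the dimension, the Orlicz function and the shape of a compact support. We also characterized empirical convergence in mean without compactness. Two gaps remain. For $p\ge2$ and $\phi$ satisfying neither growth condition, the powered risk is determined only up to the logarithmic factor in (4). For unbounded classes, Theorem 4 is sharp in $n$, $\phi$ and $R$, but retains the factor $\sqrt d$.

---

# Appendix

## A Basic Properties of the Rate Functions

Write $\omega=\omega_\phi$, and let $\phi'$ be the right derivative of $\phi$. Convexity gives
$$
\phi(at)\le a\phi(t)\ \ (0\le a\le1),\qquad\phi'(t)\le\phi(2t)/t,\qquad\omega(au)\le a\,\omega(u)\ \ (1\le a\le1/u).
$$
For $I=\int\phi(|f|/\lambda)$, it also gives
$$
\|f\|_\phi\le\lambda\max\{1,I\},\qquad\text{and}\qquad I\le\|f\|_\phi/\lambda\ \text{ if }\|f\|_\phi\le\lambda. \tag{6}
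$$
If $f$ is bounded and $\lambda=\|f\|_\phi>0$, then $I=1$ by continuity.

We use three standard Gaussian facts [11, Chapters 1 and 3].

- **(G1)** For finite $S$, $\mathbb E\max_{x\in S}\langle G,x\rangle\le\max_{x\in S}\|x\|\sqrt{2\log|S|}$.
- **(G2)** If the points of $S$ are at mutual distance at least $\delta$, then $\mathbb E\max_{x\in S}\langle G,x\rangle\gtrsim\delta\sqrt{\log|S|}$ (Sudakov).
- **(G3)** If $F$ is $1$-Lipschitz, then $\mathbb E|F(G)-\mathbb EF(G)|^\kappa\lesssim_\kappa1$.

The sequence $w_k$ is increasing, $w_1=D/\sqrt{2\pi}$, and $w_k\lesssim D\sqrt{k\wedge d}$. Hence $\Lambda$ is finite and increasing. It satisfies $\Lambda(au)\le a\Lambda(u)$ for $1\le a\le 1/u$, so it is continuous on $(0,1]$.

**Lemma 1.** There are sets $S_k\subset K$ with $|S_k|\le2^k$ such that:

- every point of $K$ is within distance $\varepsilon_k=C_0w_k/\sqrt k$ of $S_k$, where $C_0$ is universal;
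- $M=\sup_kw_k^{-1}\max_{z\in S_k}|\langle G,z\rangle|$ satisfies $\mathbb EM^\kappa\lesssim_\kappa1$ for all $\kappa\ge1$.

Moreover, $w_{2k}\lesssim w_k$.

*Proof.* Start from $z_1=0$, and let $z_{i+1}$ be a point of $K$ farthest from $\{z_1,\dots,z_i\}$. Put $S_k=\{z_1,\dots,z_{2^k}\}$. If $S_k$ has covering radius $\delta>0$, it consists of $2^k$ points at mutual distance at least $\delta$. Then (G2) gives $\delta\le\varepsilon_k$.

Approximating any $4^k$ points of $K$ by points of $S_k$ and applying (G1) to the differences gives $w_{2k}\le w_k+2\varepsilon_k\sqrt k\lesssim w_k$.

The variables $M_k=\max_{z\in S_k}|\langle G,z\rangle|$ increase with $k$, and $\mathbb EM_k\le2w_k$ because $0\in S_k$. For $i\ge1$, put $Z_i=\sup\{M_k:w_k\le2^iw_1\}$. This is a $D$-Lipschitz function of $G$, and $\mathbb EZ_i\le2^{i+1}w_1$ by monotone convergence. Therefore
$$
M\le\sup_{i\ge1}\frac{Z_i}{2^{i-1}w_1}\le4+\sum_{i\ge1}\frac{|Z_i-\mathbb EZ_i|}{2^{i-1}w_1}.
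$$
Minkowski's inequality and (G3) finish the proof. ∎

**Lemma 2.** Let $u\in(0,1]$.

(a) For each $\gamma>0$ there is $C_\gamma$ such that $\phi\big(w_k/(C_\gamma\Lambda(u))\big)\le2^{\gamma k}/u$ for all $k\ge1$.

(b) We have $\Lambda(u)\lesssim\sqrt{\log(e/u)}\,\rho(u)$. If $\phi$ is $A$-regular, then $\Lambda(u)\lesssim_A\rho(u)$.

*Proof.* (a) Let $j=\lceil\gamma k\rceil$. By Lemma 1, $w_k\le C_\gamma w_j/2$ for a suitable $C_\gamma$. By definition, $w_j/\Lambda(u)\le\phi^{-1}(2^j/u)$. So the left side is at most $2^{j-1}/u$.

(b) Let $l=\lceil\log_2(2/u)\rceil$. If $k<2l$, then $w_k\omega(2^{-k}u)\lesssim\sqrt l\,D\omega(u)$. If $k\ge2l$, then
$$
w_k\omega(2^{-k}u)\lesssim w_{k-l}\,\omega(2^{-(k-l)}u^2)\le\Lambda(u^2).
$$
This proves the first claim. Under $\Delta_2$ we have $\omega(v/A)\le\omega(v)/2$ for all $v$. Thus $\omega(2^{-k}u)/\omega(u)$ decays geometrically in $k$, and $\Lambda(u)\lesssim_AD\omega(u)$. Under $\Delta^2$ we have $\omega(v)\le A\omega(v^2)$, so $\Lambda(u)\le A\Lambda(u^2)$. ∎

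## B Proof of Proposition 1

The following estimate comes from the classical change of measure under a Gaussian shift, with the shift depending on the point being integrated.

**Lemma 3.** Let $\eta$ be a finite measure on $\{\|x\|\le\varepsilon\}$, and put $T_g(t)=\eta\{x:\langle g,x\rangle>t\}$. For $0\le t<t'$, with the convention $0/0=0$,
$$
\mathbb E\,\frac{T_G(t')}{T_G(t)}\le\exp\Big(-\frac{t'^2-t^2}{4\varepsilon^2}\Big).
$$

*Proof.* By scaling, take $\varepsilon=1$. Put $h=(t'-t)/2$. Fix $x$ with $0<\|x\|\le1$, and substitute $g=g'+hx/\|x\|$. This changes the projection of every point of the unit ball by at most $h$. Hence $T_g(t)\ge T_{g'}(t+h)$, and $\langle g,x\rangle>t'$ implies $\langle g',x\rangle>t+h$. In that case, the ratio of the Gaussian densities at $g$ and at $g'$ is
$$
\exp\big(-h\langle g',x\rangle/\|x\|-h^2/2\big)\le e^{-h(t+h)}.
$$
So for every $\delta>0$,
$$
\mathbb E\,\frac{\mathbf 1\{\langle G,x\rangle>t'\}}{\delta+T_G(t)}\le e^{-h(t+h)}\ \mathbb E\,\frac{\mathbf 1\{\langle G,x\rangle>t+h\}}{\delta+T_G(t+h)}.
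$$
This also holds for $x=0$. After integration against $\eta(dx)$, the last expectation is at most $1$. Let $\delta\downarrow0$, and note that $h(t+h)=(t'^2-t^2)/4$. ∎

*Proof of Proposition 1.* For each $k$, partition $K$ into Borel cells indexed by $z\in S_k$, with the cell of $z$ lying within distance $\varepsilon_k$ of $z$. Let $T^{k,z}(t)$ be the $\mu$-mass of the points $x$ of that cell with $\langle G,x-z\rangle>t$. For an integer $a\ge1$, let $E_a$ be the event that
$$
T^{k,z}\big(aw_kj^{1/r}\big)\le2^{-k}\,T^{k,z}\big(aw_k(j-1)^{1/r}\big)\qquad\text{for all }k,j\ge1,\ z\in S_k .
$$
We have $j^{2/r}-(j-1)^{2/r}\ge j^{2/r-1}$. Lemma 3, Markov's inequality and a union bound give
$$
\mathbb P(E_a^c)\le\sum_{k,j\ge1}4^k\exp\Big(-\frac{a^2kj^{2/r-1}}{4C_0^2}\Big)\lesssim_re^{-ca^2}
$$
for all $a$ above a universal constant. The convergence of the sum over $j$ uses $r<2$.

From now on, let $a$ be the least integer for which $E_a$ occurs. Its moments are bounded in terms of $r$ and their order. If $0\le y\le y'$ and $y'^r-y^r\ge2(aw_k)^r$, then $[y,y']$ contains two consecutive points of the grid $(aw_kj^{1/r})_{j\ge0}$. Therefore
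$$
T^{k,z}(y')\le2^{-k}T^{k,z}(y). \tag{7}
$$

Given $s$ and $k$, set $t=\max\{q(s),2Mw_k\}$ and $t'^r=t^r+4(aw_k)^r$. For $z\in S_k$, the number $c_z=\langle G,z\rangle$ is at most $t/2$. Thus
$$
(t'-c_z)^r-(t-c_z)^r=\int_t^{t'}r(y-c_z)^{r-1}dy\ge\tfrac12(t'^r-t^r)=2(aw_k)^r .
$$
By (7),
$$
T(t')=\sum_zT^{k,z}(t'-c_z)\le2^{-k}T(t)\le2^{-k}s .
$$
Hence $q(2^{-k}s)\le t'$, and we may take $\Gamma=2M+4a$. ∎

## C Proofs for Statistical Properties

In Appendices C and D, put $u=n^{-1/2}$ and $\gamma=1/(4p)$. Take $r=(p+2)/2$ if $p<2$, and $r=1$ otherwise.

Let $Q,\widehat Q,P,\widehat P$ be the decreasing quantile functions of the images of $\mu,\widehat\mu_n,\nu,\widehat\nu_m$ under $\langle G,\cdot\rangle$. For instance, $Q(s)=\inf\{t\in\mathbb R:T(t)\le s\}$, whose positive part is $q(s)$. Define
$$
f=|Q-P|,\qquad\widehat f=|\widehat Q-\widehat P|,\qquad h=|\widehat Q-Q|+|\widehat P-P|,
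$$
so that $|f-\widehat f|\le h$. For $s\in(0,1)$, put
$$
\bar s=\min\{s,1-s\},\qquad k_n(s)=\max\big\{1,\lceil\log_2(1/(n\bar s))\rceil\big\}.
$$
For $k\ge2$, the set $\{k_n=k\}$ has measure at most $2^{1-k}/n$. Also $k_1\ge2$ almost everywhere, and $2^{k_1(s)}\le2/\bar s$.

**Lemma 4.** There is a random variable $B\ge1$ with $\mathbb EB^p\lesssim_p1$ such that the following hold almost surely.

(a) $\max\{f,\widehat f\}\le Bw_{k_1}$ and $h\le Bw_{k_n}$ almost everywhere.

(b) $\int_0^1\bar s^{-\gamma}h(s)\,ds\le BDu$.

(c) Let $(f_1,f_2)$ be $(f,\widehat f)$ in either order. For every $\epsilon\in(0,1)$ and every increasing $\chi\ge0$,
$$
\int_0^1\chi\big((1-\epsilon)f_1\big)\le\int_0^1\chi(f_2)+\int_0^1\chi\big(B\epsilon^{-1/r}w_{k_n}\big).
$$

*Proof.* **Setup.** We may realize the projected first sample as $Q(U_1),\dots,Q(U_n)$, with i.i.d. uniform $U_i$ independent of $G$, and similarly for the second sample. Then $\widehat Q(s)=Q(V(s))$, where $V(s)=U_{(\lfloor ns\rfloor+1)}$.

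We use the classical linear bounds for uniform order statistics [14, Chapter 10]. A union bound and a Chernoff bound give, respectively,
$$
\mathbb P(U_{(i)}<2^{-l}i/n)\le(e2^{-l})^i,\qquad\mathbb P(U_{(i)}>2^li/n)\le e^{i(1-2^{l-1})}.
$$
Let $L\ge1$ be the least integer such that $2^{-L}\le nU_{(i)}/i\le2^L$ for all $i$, and such that the analogous bounds hold for the second sample and for both reflected samples $(1-U_i)$. Summing over $i$ gives $\mathbb P(L>l)\lesssim2^{-l}$. Since $m\ge n$, both samples satisfy
$$
2^{-L}s\le V(s)\le\tau(s):=2^L(s+1/n). \tag{8}
$$

Let $\Gamma$ be the largest of the four variables given by Proposition 1 for $\mu,\nu$ and $\pm G$. Put $B_0=(3L+3)\Gamma$. Its moments are bounded in terms of $p$ and their order. Replacing $(G,U_i)$ by $(-G,1-U_i)$ turns each quantile function $Q(s)$ into $-Q(1-s)$, outside a countable set. It therefore suffices to prove (a) and (c) on $(0,1/2)$.

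Let $s<1/2$. Since $q(1)=0$, Proposition 1 gives $q(2^{-L}s)\le(L+1)\Gamma w_{k_1(s)}$. Together with (8) and the reflected bound at level $1/2$, this shows that
$$
Q(s),\ \widehat Q(s),\ P(s),\ \widehat P(s)\in[-B_0w_1,\ B_0w_{k_1(s)}]. \tag{9}
$$
Put $k=k_n(s)$. Since $1/n\le2^ks$, we have $\tau(\tau(s))\le2^{2L+k+2}s$. Apply Proposition 1 once with index $k$ and $3L+2$ times with index $1$. This gives
$$
|q(x)^r-q(x')^r|\le(B_0w_{k_n(s)})^r\qquad\text{for }x,x'\in[2^{-L}s,\ \tau(\tau(s))]. \tag{10}
$$
In particular $|q(x)-q(x')|\le B_0w_{k_n(s)}$. The same holds for $\nu$.

**Proof of (a).** The first bound follows from (9). For the second, control the positive parts by (8) and (10), and the negative parts by (9). Any $B\ge4B_0$ works.

**Proof of (b).** Let $\widehat T$ be the empirical version of $T$, and put $\bar T=\min\{T,1-T\}$. We have $Q(s)>t$ if and only if $s<T(t)$. Moreover, $|x^{1-\gamma}-y^{1-\gamma}|\le|x-y|y^{-\gamma}$. By Fubini's theorem,
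$$
\int_0^1\bar s^{-\gamma}|\widehat Q-Q|\,ds=\int_{\mathbb R}\Big|\int_{T(t)}^{\widehat T(t)}\bar s^{-\gamma}ds\Big|\,dt\lesssim\int_{\{\bar T>0\}}\bar T^{-\gamma}|\widehat T-T|\,dt .
$$
Condition on $G$. By the Marcinkiewicz–Zygmund inequality, $\widehat T(t)-T(t)$ has $L^{2p}$ norm at most $C_pu\bar T(t)^{1/(2p)}$. By Minkowski's inequality, the last integral has $L^{2p}$ norm at most $C_pu\int\bar T^\gamma dt$.

Proposition 1 gives $\bar T(t)\le2^{-j}$ for $|t|>j\Gamma w_1$. Hence $\int\bar T^\gamma dt\lesssim_p\Gamma D$. The second sample is treated in the same way. Thus
$$
B=4B_0+\frac1{Du}\int_0^1\bar s^{-\gamma}h(s)\,ds
$$
satisfies (b) and $\mathbb EB^p\lesssim_p1$.

**Proof of (c).** Write $f_i=|Q_i-P_i|$. Let $s<1/2$ and $w=w_{k_n(s)}$, and suppose that $f_1(s)>B\epsilon^{-1/r}w$. We claim that
$$
\tau(s)<1/2\qquad\text{and}\qquad f_2(\tau(s))\ge(1-\epsilon)f_1(s). \tag{11}
$$
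The two measures play the same role in (8)–(10), so assume that $y:=Q_1(s)>P_1(s)$. By (9), $y\ge f_1(s)/2>2B_0w$. If $\tau(s)\ge1/2$, then (10) would give $y\le q(1/2)+B_0w\le2B_0w$. Hence $\tau(s)<1/2$.

By (8), $V(s)\le\tau(s)$ and $V(\tau(s))\ge s$. So $P_2(\tau(s))\le P_1(s)$ for either order of the pair. By (10), $Q_2(\tau(s))$ is positive and
$$
Q_2(\tau(s))\ge\big(y^r-(B_0w)^r\big)^{1/r}\ge y-(B_0w)^ry^{1-r}\ge y-2(B_0w)^rf_1(s)^{1-r}\ge y-\epsilon f_1(s).
$$
Subtracting the two bounds proves (11).

The map $\tau$ is affine with slope at least $1$. So the integral of $\chi((1-\epsilon)f_1)$ over the points $s$ just considered is at most $\int_0^{1/2}\chi(f_2)$. At the other points of $(0,1/2)$, the integrand is at most $\chi(B\epsilon^{-1/r}w_{k_n})$. ∎

*Proof of Theorem 1.* On $\{k_n=1\}$ we have $h\le BD$. Convexity and Lemma 4(b) give
$$
\int_{\{k_n=1\}}\phi\Big(\frac h{BD\omega(u)}\Big)\le\int_0^1\frac h{BDu}\le1 .
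$$
On the complement, Lemma 4(a) and Lemma 2(a) with exponent $1/2$ give
$$
\int_{\{k_n\ge2\}}\phi\Big(\frac h{C_{1/2}B\Lambda(1/n)}\Big)\le\sum_{k\ge2}\frac{2^{1-k}}n\,2^{k/2}n\lesssim1 .
$$
By (6), $\|\widehat Q-Q\|_\phi\le\|h\|_\phi\lesssim B\rho(u)$. Take $p$-th moments and use (3). ∎

The second computation, with $k_1$ in place of $k_n$, also gives
$$
\max\{\|f\|_\phi,\|\widehat f\|_\phi\}\lesssim B\Lambda(1). \tag{12}
$$

## D Proof of Theorem 2

Order $(f_1,f_2)$ so that $b=\|f_1\|_\phi\ge a=\|f_2\|_\phi$, and assume $b>0$. Let $\mathcal E=(\rho^p)^\sharp(u)$ if $p<2$, and $\mathcal E=(\Lambda^p)^\sharp(u)$ if $p\ge2$. By (3) and $\mathbb EB^p\lesssim_p1$, it suffices to prove
$$
b^p-a^p\lesssim_pB^p\mathcal E. \tag{13}
$$
We use $b^p-a^p\le pb^p(1-a/b)$ and $\int\phi(f_1/b)=1$.

**The case $p\ge2$.** By (12), we can choose $C_1\ge2C_\gamma$, depending only on $p$, with $b\le C_1B\Lambda(1)$. If $b\le C_1B\Lambda(u)$, then (13) is immediate. Otherwise, by continuity, $b=C_1B\Lambda(v)$ for some $v\in[u,1]$. Using (6), the bound $\phi'(t)\le\phi(2t)/t$, Lemma 2(a) and Lemma 4, we get
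$$
1-\frac ab\le\int\Big[\phi\Big(\frac{f_1}b\Big)-\phi\Big(\frac{f_2}b\Big)\Big]
\le\int\frac{\phi(2Bw_{k_1}/b)}{Bw_{k_1}}\,h
\lesssim\frac1{vBD}\int2^{\gamma k_1}h\lesssim\frac uv .
$$
Hence $b^p-a^p\lesssim_pB^p\Lambda(v)^pu/v\le B^p\mathcal E$.

**The case $p<2$.** Put $\beta=1/p-1/r>0$ and $\epsilon=(C_2B)^p\mathcal E/b^p$, where $C_2$ is a large universal constant. If $\epsilon\ge1/2$, then (13) is immediate. Otherwise let $b'=(1-\epsilon)b\ge b/2$ and $t_*=1/(2\omega(u))$. Split $\phi$ into the increasing functions
$$
\phi_{\rm lo}(t)=\phi(t\wedge t_*),\qquad\phi_{\rm hi}=\phi-\phi_{\rm lo}.
$$

*Large values.* Lemma 4(c) with $\chi=\phi_{\rm hi}(\cdot/b')$ gives
$$
\int\phi_{\rm hi}(f_1/b)\le\int\phi_{\rm hi}(f_2/b')+\int\phi_{\rm hi}(y_{k_n}),\qquad
y_k:=\frac{B\epsilon^{-1/r}w_k}{b'}\le\frac{2\epsilon^\beta w_k}{C_2\rho(u)},
$$
where we used $\mathcal E\ge\rho(u)^p$. For $C_2$ large, this has two consequences.

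- Since $w_k\lesssim D\sqrt k$ and $\rho(u)\ge D\omega(u)$, we have $y_k\le\epsilon^\beta\sqrt k\,t_*$.
- Since $\rho(u)\ge\Lambda(1/n)$, Lemma 2(a) gives $\phi(y_k)\le2^{k/2}n$.

Only the indices $k>\epsilon^{-2\beta}>1$ contribute, and so
$$
\int\phi_{\rm hi}(y_{k_n})\le\sum_{k>\epsilon^{-2\beta}}2^{1-k/2}\lesssim_p\epsilon .
$$

*Small values.* Let $0<t<t_*$. If $2t\le\phi^{-1}(1)$, then $\phi(2t)\le2t\,\omega(1)$. Otherwise $v=1/\phi(2t)$ lies in $[u,1]$ and $\omega(v)=1/(2t)$, so $\mathcal E\ge u\,\phi(2t)\,(D/2t)^p$. It follows that, for all $t>0$,
$$
\phi_{\rm lo}'(t)\le2\omega(1)+\frac{2^p\mathcal E\,t^{p-1}}{uD^p}.
$$
Since $w_{k_1(s)}^{p-1}\lesssim_pD^{p-1}\bar s^{-\gamma}$, parts (a) and (b) of Lemma 4 yield
$$
\int\big|\phi_{\rm lo}(f_1/b)-\phi_{\rm lo}(f_2/b)\big|\lesssim_p\frac{uBD\omega(1)}b+\frac{B^p\mathcal E}{b^p}.
$$
By (12), $B\rho(1)/b\gtrsim1$. So the first term is at most a constant times $u(B\rho(1)/b)^p\le B^p\mathcal E/b^p$. Both terms are therefore $\lesssim_p\epsilon$.

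Adding the two estimates and using $b'\le b$ gives $1\le\int\phi(f_2/b')+C_p\epsilon$. Either $a>b'$, or (6) gives $a/b'\ge1-C_p\epsilon$. In both cases $1-a/b\lesssim_p\epsilon$, which proves (13). ∎

## E Proofs for Minimax Optimality

### E.1 Le Cam's bound

Let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. If $H(\mu,\mu')\le1/(2\sqrt n)$, the total variation distance between $\mu^{\otimes n}$ and $\mu'^{\otimes n}$ is at most $1/2$. Consider a parameter with values in a metric space. Under one of the two laws, any estimator then has expected error at least a quarter of the distance between the two parameter values [12, Chapter 2]. An additional independent sample from a fixed $\nu$ does not affect this conclusion.

### E.2 Proof of Theorem 3

The upper bounds follow from Theorem 1, Corollary 1, Theorem 2 and Lemma 2(b).

For the lower bounds, we adapt the subdivision argument of [1, Appendix F] to paths parametrized by Hellinger length, in the spirit of [13]. For $\eta\in\mathcal P(K)$ and $t\in[0,\pi/2]$, put
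$$
\mu_t=(\cos^2t)\,\delta_0+(\sin^2t)\,\eta .
$$
Data processing from two Bernoulli laws gives $H(\mu_t,\mu_{t'})\le|t-t'|$. Fix $v\in(0,1]$ and consider two choices.

First take $\eta=\delta_{x_*}$, $t_0=\pi/4$ and $t_1=\pi/4+v/2$. The mass at $x_*$ changes by $\frac12\sin v\ge v/4$. Hence
$$
\mathrm W_\phi(\Pi^G_\#\mu_{t_1},\Pi^G_\#\mu_{t_0})\ge|\langle G,x_*\rangle|\,\omega(v)/4 .
$$

Next take $\eta$ uniform on a set $S\subset K$ with $|S|\le2^k$, and take $t_0=0$, $t_1=v$. Then $\mu_{t_0}=\delta_0$, while $\mu_{t_1}$ gives mass at least $2^{-k}v^2/2$ to each point of $S$. Hence
$$
\mathrm W_\phi(\Pi^G_\#\mu_{t_1},\Pi^G_\#\mu_{t_0})\ge\max_{x\in S}|\langle G,x\rangle|\ \omega(2^{-k}v^2)/2 .
$$

By (3) and Jensen's inequality, one of these choices satisfies $t_1-t_0\le v$ and
$$
\mathrm{SOW}(\mu_{t_1},\mu_{t_0})\gtrsim_pd^{-1/2}\rho(v).
$$

Now let $v\ge u=n^{-1/2}$, $j\in\{1,p\}$ and $\nu=\mu_{t_0}$. Cut $[t_0,t_1]$ into at most $3v/u$ intervals of length at most $u/2$. The endpoints $t,t'$ of one of them satisfy
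$$
\big|\mathrm{SOW}^j(\mu_t,\nu)-\mathrm{SOW}^j(\mu_{t'},\nu)\big|\gtrsim_p\frac uv\,d^{-j/2}\rho(v)^j .
$$
Apply Le Cam's bound and take the supremum over $v$. This gives
$$
\mathcal R^{(j)}_{n,m}\gtrsim_pd^{-j/2}(\rho^j)^\sharp(u)\ge d^{-j/2}\rho(u)^j .
$$
For $j=1$ and $v=u$, the triangle inequality also gives $\mathrm{SOW}(\mu_t,\mu_{t'})\gtrsim_pd^{-1/2}\rho(u)$. Le Cam's bound then yields the lower bound on $\mathcal R_n$. ∎

### E.3 Proof of Proposition 2

**Construction.** Fix integers $J\ge100$ and $N\ge2$. Let $d=JN+1$, with orthonormal basis $e_0$ and $e_{j,i}$ for $j\le J$, $i\le N$. Let $K$ be the ball of radius $2$ about the origin. Put
$$
a_j=n^{-1+3^{-j}},\qquad b_j=n^{-1+(2/5)3^{-j}},\qquad\phi(t)=t+\frac{(t-1)_+}{a_{J+1}} .
$$
As $n\to\infty$, we have $a_{j+1}\ll b_j\ll\sqrt{a_j/n}\ll a_j$. Also $\omega(b_J)\to1$ and $\omega(v)\le\min\{1,2v/a_{J+1}\}$. Hence $\rho(v)\le4+C\sqrt d\min\{1,v^2/a_{J+1}\}$. Since $na_{J+1}\to\infty$,
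$$
\limsup_{n\to\infty}\,(\rho^p)^\sharp(n^{-1/2})\le8^p. \tag{14}
$$

Let $x_{j,i}=(j/J)e_0+e_{j,i}$. For large $n$, let $\nu$ put mass $a_j/2$ on each of $\pm x_{j,i}$ and the rest on $0$. Let $\mu_+$ and $\mu_-$ be the symmetric laws on $\{\pm(j/J)e_0:1\le j\le J+1\}$ with
$$
\mu_\pm(\|x\|>j/J)=a_j\pm b_j,\qquad1\le j\le J .
$$
Then $nH^2(\mu_+,\mu_-)\lesssim n\sum_jb_j^2/a_j\to0$.

**Projected distances.** For symmetric laws on the line, $\mathrm W_\phi$ is unchanged by taking absolute values. Let $P$ and $Q_\pm$ be the decreasing quantile functions of $|\langle G,\cdot\rangle|$ under $\nu$ and $\mu_\pm$. Put $Z=|G_0|$. Let $Y_j\ge Y_j'$ be the two largest of the numbers $|\langle G,x_{j,i}\rangle|-jZ/J$, $i\le N$, and put
$$
Y=\max\{0,Y_1,\dots,Y_J\},\qquad Y'=\max\{0,\ Y-Z/J,\ Y'_1,\dots,Y'_J\}\le Y .
$$
On $(a_j-b_j,a_j)$ we have $Q_-=jZ/J$ and $P\ge Y_j+jZ/J$. Thus $\|P-Q_-\|_\phi\ge Y\omega(b_J)$.

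On the other hand, $Q_+=jZ/J$ on $(a_j+b_j,\ a_{j-1}+b_{j-1})$. Here the right endpoint is read as $1$ for $j=1$, and the left endpoint as $0$ for $j=J+1$. The only atoms of $\nu$ whose absolute projection can exceed $Y'+jZ/J$ are one pair in group $j$ and the atoms of later groups. Their mass is at most $a_j+JNa_{j+1}<a_j+b_j$ for $j\le J$, and is zero for $j=J+1$. So $P-Q_+\le Y'$ almost everywhere. Since $Q_+-P\le2Z$ and $\omega(1)=1$, we get $\|P-Q_+\|_\phi\le\max\{Y',2Z\}$. By (3),
$$
\liminf_{n\to\infty}\ \mathbb E\|G\|^p\big[\mathrm{SOW}^p(\mu_-,\nu)-\mathrm{SOW}^p(\mu_+,\nu)\big]\ge\mathbb E[Y^p-Y'^p]-2^p\,\mathbb EZ^p. \tag{15}
$$

**Size of the separation.** Define $t$ by $\mathbb P(G_0>t)=1/(JN)$, and let $y=\frac14\log J$. With probability at least $1-1/e$, some $G_{j,i}$ exceeds $t$. The probability that some group contains two coordinates with $|G_{j,i}|>t-y/t$ is at most
$$
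2JN^2\,\mathbb P(G_0>t-y/t)^2 .
$$
By Mills' ratio, this tends to $2e^{2y}/J=2/\sqrt J\le1/5$ as $N\to\infty$.

Fix $N$ so large that this bound is at most $1/4$ and $t\ge Jy$. With probability bounded below by a universal constant, $G_0\ge1$, some $G_{j,i}$ exceeds $t$, and no group contains two such coordinates. On this event, $Y\ge t$ and $Y'\le Y-y/t$. Since $p\ge2$,
$$
Y^p-Y'^p\ge t^{p-1}y/t\ge y .
$$
The right side of (15) is therefore at least $c\log J-C_p$. Combine this with Le Cam's bound and (14), and let $J\to\infty$. ∎

## F Proofs Beyond Compact Support

We use the Hoffmann-Jørgensen inequality in the following form [11, Theorem 6.20]. If $\zeta_i$ are independent centered random vectors in a separable Banach space, then
$$
\Big(\mathbb E\Big\|\sum_i\zeta_i\Big\|^p\Big)^{1/p}\lesssim_p\mathbb E\Big\|\sum_i\zeta_i\Big\|+\Big(\mathbb E\max_i\|\zeta_i\|^p\Big)^{1/p}. \tag{16}
$$
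The function $g_n$ is the usual scale for the mean deviation of an empirical frequency, as in [9, 10].

### F.1 Proof of Theorem 4

**Upper bound.** Fix $\lambda>\mathcal T_n(R)$, and let $r_n=\inf\{t\ge0:\mathbb P(R>t)\le1/n\}$. Put $X_i'=X_i\mathbf 1\{\|X_i\|\le r_n\}$, with law $\mu'$ and empirical measure $\widehat\mu_n'$. Since $g_n(s)\ge\min\{s,1/n\}$, the definition of $\mathcal T_n$ gives
$$
\mathbb E\,\phi(\|X_1-X_1'\|/\lambda)\le1,\qquad\phi(r_n/\lambda)\le n .
$$
In particular, $\mathrm{SOW}(\mu,\mu')\le\lambda$.

Extend $\phi$ to an odd function on $\mathbb R$. By convexity, $\phi(|x-y|/2)\le|\phi(x)-\phi(y)|$. Fix $\theta$, and let $F$ and $\widehat F$ be the true and empirical distribution functions of $\xi_i=\phi(\langle\theta,X_i'\rangle/\lambda)$. The quantile representation and (6) give
$$
\mathrm W_\phi(\Pi^\theta_\#\widehat\mu_n',\Pi^\theta_\#\mu')\le2\lambda\max\big\{1,\|\widehat F-F\|_{L^1(\mathbb R)}\big\}.
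$$
Pointwise, $\mathbb E|\widehat F-F|\le2g_n(\min\{F,1-F\})$. Integrating gives $\mathbb E\|\widehat F-F\|_{L^1}\le4$. Since $|\xi_i|\le n$, the function $\widehat F-F$ is a sum of independent centered elements of $L^1(\mathbb R)$ of norm at most $2$. By (16), $\mathbb E\|\widehat F-F\|_{L^1}^p\lesssim_p1$. Integrating over $\theta$, we conclude that
$$
\big[\mathbb E\,\mathrm{SOW}^p(\widehat\mu_n',\mu)\big]^{1/p}\lesssim_p\mathcal T_n(R). \tag{17}
$$

**Lower bound.** We use Assouad's method [12, Chapter 2]. Let $0<\lambda<\mathcal T_n(R)$ and $s_j=\mathbb P(R>2^j)$ for $j\in\mathbb Z$. Then $\sum_jg_n(s_j)\phi(2^{j+1}/\lambda)>1$. Keep finitely many nonzero terms whose sum still exceeds $1$.

Group these terms by the integer $i\ge0$ with $s_j\in(2^{-i-1},2^{-i}]$. Let $I$ index the nonempty groups, and let $x_i$ be the largest $2^j$ in group $i$. The $x_i$ are strictly increasing powers of two, and $\mathbb P(R>x_i)>2^{-i-1}$. Since $\phi(2t)\ge2\phi(t)$,
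$$
\sum_{i\in I}c_i>\tfrac12,\qquad c_i:=g_n(2^{-i})\,\phi(2x_i/\lambda).
$$

For $\zeta\in\{0,1\}^I$, let $\alpha_\zeta$ be the law on $\{0\}\cup\{x_i:i\in I\}$ with
$$
\alpha_\zeta([x_i,\infty))=2^{-i-2}+\zeta_i\,g_n(2^{-i})/16 .
$$
Placed on the first coordinate axis, it belongs to $\mathcal M_R$. Flipping $\zeta_i$ moves mass $g_n(2^{-i})/16$ between two atoms, each of mass at least $2^{-i-4}$. The squared Hellinger distance between the two laws is thus at most $1/(32n)$. So if $\zeta$ is uniform, every estimator of $\zeta_i$ errs with probability at least $1/4$.

Fix an estimator $\widetilde\mu_n$ and a direction $\theta$ with $\theta_1\ne0$. Let $\widetilde\alpha$ be the image of $\widetilde\mu_n$ under $x\mapsto\langle\theta,x\rangle/\theta_1$. Choose $\widehat\zeta_i$ so that its prescribed tail mass is closest to $\widetilde\alpha((3x_i/4,\infty))$.

If $\widehat\zeta_i\ne\zeta_i$, every coupling $\pi$ of $\widetilde\alpha$ and $\alpha_\zeta$ moves mass at least $g_n(2^{-i})/32$ across $3x_i/4$. This mass travels at least $x_i/4$, because $\alpha_\zeta$ does not charge $(x_i/2,x_i)$. Moreover, $\sum_{i:\,x_i\le4z}\phi(2x_i/\lambda)\le2\phi(8z/\lambda)$ for all $z\ge0$. Hence
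$$
\int\phi\Big(\frac{8|x-y|}\lambda\Big)d\pi\ge\frac1{64}\sum_{i\in I}c_i\mathbf 1\{\widehat\zeta_i\ne\zeta_i\}\ge\frac\Xi{128},\qquad
\Xi:=\frac{\sum_ic_i\mathbf 1\{\widehat\zeta_i\ne\zeta_i\}}{\sum_ic_i}\le1 .
$$
By (6), $\mathrm W_\phi(\widetilde\alpha,\alpha_\zeta)\ge2^{-10}\lambda\,\Xi$, and $\mathbb E\,\Xi\ge1/4$. Multiply by $|\theta_1|$ and integrate over $\theta$. Since $\int|\theta_1|\,d\sigma\asymp d^{-1/2}$, Jensen's inequality gives the lower bound. ∎

### F.2 Proof of Theorem 5

Write $Z_n=\omega(1/n)\max_{i\le n}\|X_i\|$.

**Sufficiency.** Take $R=\|X_1\|$ in (17). Since $\mu\in\mathcal P_\phi^{\rm all}$ and $g_n(s)\le s$, dominated convergence gives $\mathcal T_n(R)\to0$.

With $Y_i=\|X_i-X_i'\|$, the triangle inequality for the Luxemburg norm gives $\mathrm{SOW}(\widehat\mu_n,\widehat\mu_n')\le\omega(1/n)\sum_iY_i$. Since $\mathbb P(Y_1>0)\le1/n$, we have $n\mathbb P(Y_1>t)\le2\mathbb P(\max_iY_i>t)$ for all $t\ge0$. So $n\mathbb EY_1\le2\mathbb E\max_iY_i$. Applying (16) to $Y_i-\mathbb EY_i$ yields
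$$
\mathbb E\,\mathrm{SOW}^p(\widehat\mu_n,\widehat\mu_n')\lesssim_p\mathbb EZ_n^p\to0 .
$$

**Necessity.** The first condition in (5) is the result of [1, Appendix H] quoted before the theorem. It implies that, for each $\epsilon>0$,
$$
\mathbb P(Z_n>\epsilon)\le n\,\mathbb P\big(\phi(\|X_1\|/\epsilon)>n\big)\to0 .
$$
For every $i\le n$ and every $\theta$, we have $\mathrm W_\phi(\Pi^\theta_\#\widehat\mu_n,\delta_0)\ge\omega(1/n)|\langle\theta,X_i\rangle|$. Therefore
$$
Z_n\lesssim_{d,p}\mathrm{SOW}(\widehat\mu_n,\mu)+\mathrm{SOW}(\mu,\delta_0).
$$
Thus $(Z_n^p)$ is uniformly integrable for large $n$, and $\mathbb EZ_n^p\to0$.

**The case $p=1$.** For $y\ge1$, convexity gives $\mathbb P(Z_n>\epsilon y)\le n\mathbb P(\phi(\|X_1\|/\epsilon)>ny)$. Integrating over $y$,
$$
\mathbb EZ_n\le\epsilon+\epsilon\,\mathbb E\big(\phi(\|X_1\|/\epsilon)-n\big)_+ .
$$
For $\mu\in\mathcal P_\phi^{\rm all}$ the right side tends to $\epsilon$, so $\mathbb EZ_n\to0$.

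**A counterexample for $p>1$.** Put $t_1=0$. Given $t_k$, choose $x_k\ge t_k+1$ so large that
$$
n_k:=\lfloor x_k^{p-1}\rfloor\ge2^{k+1}(t_k+1)^p,
$$
and put $t_{k+1}=kx_k$. Let $\phi(0)=0$, and let $\phi$ have slope $x_k^{p-1}$ on $[t_k,t_{k+1}]$. The slopes increase, so $\phi$ is an Orlicz function.

Let $\mu$ put mass $v_k=2^{-k}x_k^{-p}$ on $x_ke_1$ and the rest on $0$. Then $\mu\in\mathcal P_p$. For any $c>0$ and all $k\ge c$, we have $\phi(cx_k)\le cx_k^p$, so $\mu\in\mathcal P_\phi^{\rm all}$. However, $\phi(t_k+1)\ge n_k$ and $n_kv_k\le1$, so
$$
\mathbb EZ_{n_k}^p\ge\frac{n_kv_kx_k^p}{2(t_k+1)^p}\ge1 .
$$
Since $n_k\to\infty$, the second condition in (5) fails. ∎

## G Technical Contributions and Proof Roadmap

The upper bounds of [1] interpolate between an $L^1$ bound on the quantile error and the length of the projected support. In a Gaussian direction that length can be of order $D\sqrt d$, which causes the gap in (1).

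We keep the interpolation but replace the support length by the largest gap between quantiles of comparable levels. Lemma 3 shows that this gap is of order $D$. Quantile levels below $1/n$ are not resolved by the sample, and applying Lemma 3 within the cells of a net bounds their contribution by $\Lambda(1/n)$.

For the powered functional, Lemma 4(b) plays the role of the weighted quantile estimates used for power costs in [2, 3]. The additional ingredient for $p<2$ is Lemma 4(c), which matches large empirical displacements with nearly equal population displacements at shifted levels, and conversely. It needs an exponent $r$ with $p<r<2$. Proposition 2 shows that the resulting restriction on $p$ belongs to the problem itself.
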